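# The Leading Constant in the Space Complexity of the $L^1$-Difference Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that monitor large volumes of data often keep only a short sketch of each data set and compare the sketches later. Feigenbaum, Kannan, Strauss, and Viswanathan showed how to compare two functions $a,b\in\{0,\dots,M-1\}^n$ in this way. Their one-pass algorithm approximates $\sum_i|a_i-b_i|$ to relative error $\epsilon$, with probability $1-\delta$, in $O(\epsilon^{-2}\log(1/\delta)\log(nM))$ bits. Later work gave faster algorithms and lower bounds of the same order, but left the constant open.

We determine the constant. If $\epsilon,\delta\to0$ and $\epsilon^{-1}\ln(1/\delta)=n^{o(1)}$, then for every $M\ge2$,
$$(2+o(1))\,\epsilon^{-2}\ln(1/\delta)\log_2(nM)$$
bits are sufficient, random seeds included. They are also necessary, even for nonlinear one-way protocols with free shared randomness. The main tool is a sharp inequality that bounds the reliability of any test for the age of a random walk by the entropy the walk has produced. We also obtain the leading constants for mean squared error and for the squared $L^2$ difference, in the corresponding ranges of parameters.

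## 1 Introduction

A network operator who wants to know how traffic has changed between two days, or how it differs between two routers, can store one sketch per router per day and estimate the $L^1$ difference of any pair on demand. Each sketch must be held in fast memory, transmitted, and archived. It is therefore natural to ask how many bits a given accuracy costs.

The first answer was given by Feigenbaum, Kannan, Strauss, and Viswanathan [FKSV99]. Their algorithm keeps $288\,\epsilon^{-2}\log(1/\delta)$ counters, each with $O(\log(nM))$ bits and its own seed. Subsequent algorithms are faster and accept more general streams [KNW10, KNPW11], and lower bounds [KNW10, JW13] show that the order of growth of the space cannot be improved in general. To our knowledge, none of these results identifies the leading constant. In particular, they do not exclude that some nonlinear encoding is many times shorter than any array of counters.

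We prove the following (Theorem 7).

> Let $\epsilon,\delta\to0$ with $\epsilon^{-1}\ln(1/\delta)=n^{o(1)}$, and let $M\ge2$ be arbitrary. The least space in which a one-pass algorithm can approximate the $L^1$ difference to relative error $\epsilon$, with probability $1-\delta$, is
> $$(2+o(1))\,\epsilon^{-2}\ln(1/\delta)\log_2(nM)\ \text{ bits.}$$
> The same is true of sketches and of one-way protocols. For $\eta$ between $\sqrt\epsilon$ and a small absolute constant, space within a factor $1+O(\eta)+o(1)$ of this is attained with $O(\eta^{-1}\log(1/\delta)\log M)$ word operations per item.

The algorithm combines known ingredients so that none of them loses a constant factor. The lower bound needs a new inequality (Proposition 10).

> Let $J(s)$ be the rate at which a continuous-time random walk on the Boolean cube gains entropy at time $s$, given some side information about its starting point. Suppose that a test, seeing the side information and the current position, tells time $(1-\alpha)t$ from time $(1+\alpha)t$ with error at most $\beta$. Then, as $\alpha,\beta\to0$,
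> $$\int_0^t (s/t)^2J(s)\,ds\ \ge\ (1-o(1))\,\alpha^{-2}\ln(1/\beta).$$

Two limitations should be noted. For small fixed $\epsilon$ and $\delta$, our bounds differ by a factor $1+O(\sqrt\epsilon+1/\sqrt{\ln(1/\delta)})$ as $n\to\infty$, so we do not find the exact constant there. Also, we do not claim the best time per item: algorithms with unspecified constants in their space bounds can be faster.

Section 2 fixes the models. Section 3 contains the algorithm and the lower bound. Section 4 discusses earlier work and draws consequences for other distances.

## 2 Models of Computation

Throughout, $n,M\ge2$, $\epsilon\le1/2$, and $\delta\le1/3$. The inputs are $a,b\in\{0,\dots,M-1\}^n$, and $F=\sum_i|a_i-b_i|$. We write $\log$ for $\log_2$ and measure entropy in nats. Implied constants are absolute.

**Definition 1** A random output $A$ is an *$(\epsilon,\delta)$-approximation* if $\Pr[|A-F|\le\epsilon F]\ge1-\delta$ for every input. ∎

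### 2.1 The Streaming Model

As in [FKSV99], the input is a sequence of items $(i,a_i,+1)$ and $(i,b_i,-1)$, at most one of each kind for each $i$, in arbitrary order. Missing values are zero. The algorithm reads the sequence once. Its *space* is the worst-case number of bits it stores, including seeds and the workspace used to compute the output.

### 2.2 The Sketch and One-Way Models

In the *sketch model*, $a$ and $b$ are compressed separately using shared coins, and $A$ is computed from the two sketches and the coins. In a *one-way protocol* of cost $S$, Alice holds $a$ and sends one of at most $2^S$ messages to Bob, who holds $b$ and outputs $A$. All coins are shared and free. As there are finitely many inputs, Carathéodory's theorem lets us assume that the coins take finitely many values.

A sketch of $S$ bits, or a streaming algorithm with space $S$, yields a one-way protocol of cost $S$. We therefore prove lower bounds for protocols, and upper bounds by streaming algorithms whose states are also sketches.

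### 2.3 Arithmetic and Bit Complexity

Time is measured on a RAM with $\Theta(\log(nM))$-bit words and unit-cost Boolean operations, shifts, and integer arithmetic. Unlike [FKSV99], we include multiplication and division. Counters are packed without padding, and each can be updated in constant time. Time per item does not include pre- and post-processing.

## 3 The $L^1$ Difference in Optimal Space

### 3.1 An Approach to the Problem

Writing each value in unary turns $F$ into a squared Euclidean distance [FKSV99]. A random signed sum of the coordinates of the difference then behaves like a Gaussian of variance $F$. Estimating a Gaussian variance to relative error $\epsilon$, with confidence $1-\delta$, takes about $4\epsilon^{-2}\ln(1/\delta)$ samples. Each sample has magnitude about $\sqrt F\le\sqrt{nM}$, so it should fit in $\frac12\log(nM)$ bits. The product is our bound. Sections 3.2–3.5 attain it with short seeds and few operations per item.

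For the converse, let Bob's input drift away from Alice's by a random walk. His uncertainty about her message grows with time, but never exceeds its length. We show that an accurate protocol forces this uncertainty to grow, on average, by about $2\epsilon^{-2}\ln(1/\delta)$ bits whenever the distance doubles. There is room for about $\log(nM)$ doublings.

### 3.2 Construction of the Basic Estimator

Fix an integer $B\ge2$, and put $r=\lceil\log_4M\rceil$ and $C=9Br$. In place of range-summable random variables, we use the familiar fact that an interval is sparse in the Haar basis (compare [GKMS01]).

**Proposition 2** *There is a map $\phi:\{0,\dots,M-1\}\to\mathbb Z^{8M}$ with $\phi(0)=0$ such that*
$$\|\phi(c)-\phi(c')\|_2^2=(1\pm1/B)\,C^2|c-c'|$$
*for all $c,c'$. Each $\phi(c)$ has at most $4r$ nonzero entries, which can be listed with $O(r)$ arithmetic operations.*

**Proof.** Expand the indicator vector of $[0,c)$ in the orthonormal Haar basis of $\mathbb R^{4^r}$. The constant basis vector has coefficient $c/2^r$. A dyadic interval $I=[j,j+2^\ell)$, with $1\le\ell\le2r$, has coefficient $t_I(c)/2^{\ell/2}$, where
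$$t_I(c)=\max\{0,\min(c-j,\ j+2^\ell-c)\}.$$
At each level, only the interval containing $c$ can have a nonzero coefficient. For odd $\ell$, replace the coefficient by two copies of $t_I(c)/2^{(\ell+1)/2}$; this preserves distances.

The resulting vector $\phi_0(c)$ has fewer than $8M$ entries, at most $3r+1\le4r$ of them nonzero. By Parseval's identity, $\|\phi_0(c)-\phi_0(c')\|_2^2=|c-c'|$.

Let $\phi(c)=\lfloor C\phi_0(c)\rfloor$, entry by entry. For $c\ne c'$, rounding moves the difference vector by at most $\sqrt{8r}\le C/(3B)$. Its length before rounding is at least $C$, so its squared length changes by a factor $1\pm1/B$. ∎

Let $x\in\mathbb Z^{8nM}$ be the concatenation of the vectors $\phi(a_i)-\phi(b_i)$. Then
$$\|x\|_2^2=(1\pm1/B)\,C^2F.\tag{1}$$
An item $(i,c,\theta)$ adds $\theta\phi(c)$ to block $i$ of $x$.

We estimate $\|x\|_2^2$ by the bucketed form [CCF04, TZ12] of the estimator of [AMS96], with short counters that may wrap around. Choose a prime $p$ between $\max(8nM,4B^2)$ and twice that number. Put
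$$\rho=\frac{2B\lfloor p/(2B)\rfloor}{p},\qquad \kappa=\big\lceil\log\big(4C\sqrt{nM}\big)\big\rceil.$$

A *row* consists of a uniformly random polynomial $P$ of degree at most 3 over $\mathbb F_p$ and $B$ counters modulo $2^\kappa$. A coordinate $e$ of $x$ is ignored if $P(e)\ge\rho p$. Otherwise, $P(e)\bmod 2B$ selects a counter and a sign. Each counter holds the signed sum of the coordinates assigned to it. At the end, we read the counters as integers $z_1,\dots,z_B$ in $[-2^{\kappa-1},2^{\kappa-1})$ and form
$$R=\frac{z_1^2+\dots+z_B^2}{\rho C^2}.$$

**Proposition 3** *If $F=0$, then $R=0$. Otherwise $W=R/F-1$ satisfies*
$$|E[W]|=O(1/B),\qquad E[W^2]\le 2/B+O(1/B^2).$$

**Proof.** If $F=0$, then $x=0$. Suppose $F>0$, and let $Q$ be the sum of the squares of the counters without modular reduction. Each coordinate is kept with probability $\rho$, and then has a uniform counter and sign. These choices are 4-wise independent, so $E[Q]=\rho\|x\|_2^2$ and
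$$\mathrm{Var}(Q)=\rho(1-\rho)\sum_e x_e^4+\frac{2\rho^2}{B}\sum_{e\ne e'}x_e^2x_{e'}^2\le\frac{2\rho^2}{B}\|x\|_2^4.$$
The inequality uses $1-\rho\le1/(2B)$. Thus $W_1=Q/(\rho\|x\|_2^2)-1$ has mean zero, and $E[W_1^2]\le2/B$.

Define $W_2$ in the same way from the reduced counters. If $W_1<1$, then $Q<2\|x\|_2^2\le4C^2nM\le2^{2\kappa-2}$, so reduction changes nothing. If $W_1\ge1$, then $-1\le W_2\le W_1$, because reduction never increases an absolute value. In both cases,
$$|W_2|\le|W_1|,\qquad 0\le W_1-W_2\le2W_1^2.$$
Hence $E[W_2^2]\le2/B$ and $|E[W_2]|\le4/B$. By (1), $W=(1+\zeta)W_2+\zeta$ for a fixed number $\zeta$ with $|\zeta|\le1/B$. The claim follows. ∎

### 3.3 The Algorithm

The usual median of means loses a constant factor. We combine rows using Catoni's function [C12], which Huber [H17] applied to relative error:
$$\psi(y)=\mathrm{sgn}(y)\ln(1+|y|+y^2/2).$$
It is odd and increasing, and $e^{\psi(y)}\le1+y+y^2/2$ for all $y$. For negative $y$, this holds because $(1+y+y^2/2)(1-y+y^2/2)=1+y^4/4$.

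The algorithm, shown in Figure 1, has a parameter $\eta$ with $\sqrt\epsilon\le\eta\le\eta_0$. The absolute constants $\eta_0$ and $c_0$ are fixed in the proof of Theorem 4. We may assume that $1/\epsilon$ and $1/\eta$ are integers, since rounding affects only the error terms below.

**Figure 1: The algorithm**

```
Initialize:
    B = ⌈η/ε²⌉,   k = ⌈4 ln(2/δ) / (η(1 − c₀η))⌉,   ω = η/(2ε)
    create k independent rows of B counters, all zero

For each item (i, c, θ):
    for each row and each nonzero entry of φ(c):
        add θ times the entry, with the sign that the row assigns to its
        coordinate in block i, to the assigned counter (unless ignored)

Output:
    compute the row estimates R_1, ..., R_k
    if all are zero, return 0
    otherwise return the least positive multiple y of ε² such that
        Ξ(y) := Σ_j ψ(ω(R_j/y − 1)) ≤ 0
```

The counters for the whole stream are the differences, modulo $2^\kappa$, of the counters for $a$ and for $b$. Thus the algorithm is also a sketch.

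### 3.4 Correctness

**Theorem 4** *For $\sqrt\epsilon\le\eta\le\eta_0$, the output of the algorithm is an $(\epsilon,\delta)$-approximation.*

**Proof.** The case $F=0$ is clear, so assume $F\ge1$. Let $\epsilon'=\epsilon-\epsilon^2$, and let $y_\sigma=(1+\sigma\epsilon')F$ for $\sigma=\pm1$. The function $\Xi$ is nonincreasing. If $\Xi(y_-)>0>\Xi(y_+)$, then some $R_j$ is nonzero and the output lies between $y_-$ and $y_++\epsilon^2\le(1+\epsilon)F$. It therefore suffices to show that $\Pr[\sigma\Xi(y_\sigma)\ge0]\le\delta/2$ for each $\sigma$.

The quantity $\sigma\Xi(y_\sigma)$ is a sum of $k$ independent copies of $\psi(\omega D)$, where
$$D=\frac{\sigma W-\epsilon'}{1+\sigma\epsilon'}.$$
Since $1/B\le\epsilon^2/\eta\le\epsilon\eta$, Proposition 3 gives
$$E[D]\le-\epsilon(1-O(\eta)),\qquad E[D^2]\le\frac{2\epsilon^2}{\eta}(1+O(\eta)).$$
Consequently, for an absolute constant $c_0$,
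$$E\big[e^{\psi(\omega D)}\big]\le1+\omega E[D]+\frac{\omega^2}2E[D^2]\le\exp\Big(-\frac\eta4(1-c_0\eta)\Big).$$
Take $c_0$ to be a positive integer and $\eta_0=1/(2c_0)$. Markov's inequality and the choice of $k$ complete the proof. ∎

### 3.5 Cost

**Theorem 5** *Suppose that $\sqrt\epsilon\le\eta\le\eta_0$ and $\epsilon^{-1}\ln(1/\delta)\le nM$. The algorithm takes worst-case time $O(\eta^{-1}\log(1/\delta)\log M)$ per item, and its space is at most*
$$2\epsilon^{-2}\ln(2/\delta)\log(nM)\left(1+O\Big(\eta+\frac{\log(1/\epsilon)+\log\log(nM)}{\log(nM)}\Big)\right).$$

**Proof.** Under the hypothesis, addresses, field elements, and entries of $\phi$ fit in $O(1)$ words. An item requires at most $4rk$ polynomial evaluations and counter updates. This gives the time bound.

There are $kB=4\epsilon^{-2}\ln(2/\delta)(1+O(\eta))$ counters, each of
$$\kappa=\tfrac12\log(nM)+O(\log(1/\epsilon)+\log\log(nM))$$
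bits. The polynomials take $O(k\log(nM))$ bits.

The output is found by binary search. After exponentiation, the test $\Xi(y)\le0$ compares two products of at most $k$ rationals, each with $O(\log(nM))$ bits. It can thus be performed exactly in $O(k\log(nM))$ bits. Everything other than the counters is therefore an $O(1/B)=O(\eta)$ fraction of the total. ∎

### 3.6 Optimality

**Theorem 6** *Every one-way protocol that outputs an $(\epsilon,\delta)$-approximation has cost at least*
$$2\epsilon^{-2}L\log(nM)\left(1-O\Big(\epsilon+\frac1{\sqrt L}+\frac{\log(L/\epsilon)}{\log n}\Big)\right),\qquad L=\ln(1/\delta).$$

Together with Theorems 4 and 5, applied with any $\eta\to0$ such that $\eta\ge\sqrt\epsilon$, this gives the main result.

**Theorem 7** *Let $\epsilon,\delta\to0$ with $\epsilon^{-1}\ln(1/\delta)=n^{o(1)}$. Uniformly in $M\ge2$, the optimal number of bits for an $(\epsilon,\delta)$-approximation is*
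$$(2+o(1))\,\epsilon^{-2}\ln(1/\delta)\log(nM)$$
*in each of the streaming, sketch, and one-way models.* ∎

Before proving Theorem 6, we set up the random walk and prove the testing inequality.

Let $X$ be uniform on $\{0,1\}^n$, and let $Z$ be any jointly distributed variable with finite support $\mathcal Z$. Start at $Y_0=X$ and flip each bit at rate $1/n$, independently of everything else. Then $V_t=(Z,Y_t)$ is a random walk on the graph $\mathcal Z\times\{0,1\}^n$, a disjoint union of cubes. Its generator and semigroup are the symmetric operators
$$\Delta f(v)=\frac1n\sum_{v'\sim v}\big(f(v')-f(v)\big),\qquad T_t=e^{t\Delta}.$$
The law $u_t$ of $V_t$ equals $T_tu_0$ and is positive for $t>0$. In sums over undirected edges $\{v,v'\}$, we write $f$ and $f'$ for the values of a function at the two ends.

The entropy of $V_t$ has derivative
$$J(t)=\frac1n\sum_{\{v,v'\}}(u_t-u_t')(\ln u_t-\ln u_t')\ge0.$$
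It starts at $H(Z,X)$ and never exceeds $H(Z)+n\ln2$. Hence $\int_0^\infty J\le I(X;Z)$. Define
$$\Gamma(t)=\int_0^t(s/t)^2J(s)\,ds.$$
Exchanging the order of integration gives
$$\int_0^\infty\Gamma(t)\,\frac{dt}t=\frac12\int_0^\infty J(s)\,ds\le\frac12I(X;Z).\tag{2}$$

We also use the following inequalities for $u,u'>0$:
$$\frac{(u-u')^2}{2(u+u')}\le\big(\sqrt u-\sqrt{u'}\big)^2\le\frac14(u-u')(\ln u-\ln u').\tag{3}$$
The first is $(\sqrt u+\sqrt{u'})^2\le2(u+u')$. The second is Cauchy–Schwarz applied to $\int_{u'}^uy^{-1/2}dy$.

The next two lemmas concern a single edge.

**Lemma 8** *For $U,U',\xi>0$, put $D(\mu)=U(\xi^\mu-1)+U'(\xi^{-\mu}-1)$. If $0<\mu<1$ and $1-\mu+\gamma>0$, then*
$$\frac{D(\mu)}\mu-(1+\gamma)D(1)\le\frac{\gamma^2}{1-\mu+\gamma}\big(\sqrt U-\sqrt{U'}\big)^2.$$

**Proof.** Let $f(\mu)=|\sqrt U\xi^{\mu/2}-\sqrt{U'}\xi^{-\mu/2}|$, so that $D(\mu)=f(\mu)^2-f(0)^2$. The function $f$ is convex, being a positive multiple of $|\sinh|$ of an affine function. With $d=f(1)-f(0)$, we get $0\le f(\mu)\le f(0)+\mu d$. Therefore
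$$D(\mu)/\mu\le2f(0)d+\mu d^2,\qquad D(1)=2f(0)d+d^2.$$
The left side of the claim is at most $-2\gamma f(0)d-(1-\mu+\gamma)d^2$. Maximize over $d$. ∎

A test has two error probabilities, and bounding them separately through relative entropy loses a factor of two. We follow a smoothed maximum of their logarithms instead.

**Lemma 9** *Let $0<\lambda\le1/8$ and $0\le\gamma\le1/4$, and let $u,u',h_\pm,h'_\pm$ be positive. For $\sigma=\pm1$, put*
$$G=\frac1\lambda\ln(h_+^\lambda+h_-^\lambda),\qquad\pi_\sigma=\frac{h_\sigma^\lambda}{h_+^\lambda+h_-^\lambda},\qquad\xi_\sigma=\frac{h'_\sigma}{h_\sigma},$$
*and define $G',\pi'_\sigma$ likewise from $h'_\pm$. Then, with $K=\gamma^2/(1-2\lambda-\gamma)$,*
$$(u-u')(G'-G)-\sum_\sigma(1+\sigma\gamma)\Big[u\pi_\sigma(\xi_\sigma-1)+u'\pi'_\sigma(\xi_\sigma^{-1}-1)\Big]\le K\big(\sqrt u-\sqrt{u'}\big)^2.\tag{4}$$

**Proof.** Set
$$N=\sum_\sigma\pi_\sigma(\xi_\sigma^\lambda-1)^2,\qquad N'=\sum_\sigma\pi'_\sigma(\xi_\sigma^{-\lambda}-1)^2.$$
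We have $e^{\lambda(G'-G)}=\sum_\sigma\pi_\sigma\xi_\sigma^\lambda$, and symmetrically for $G-G'$. Using $\ln y\le y-1$ and then $2(y-1)=(y^2-1)-(y-1)^2$, we obtain
$$G'-G\le\frac{\sum_\sigma\pi_\sigma(\xi_\sigma^{2\lambda}-1)-N}{2\lambda},\qquad G-G'\le\frac{\sum_\sigma\pi'_\sigma(\xi_\sigma^{-2\lambda}-1)-N'}{2\lambda}.$$
Multiply these by $u$ and $u'$, respectively, and add. For each $\sigma$, apply Lemma 8 with $U=u\pi_\sigma$, $U'=u'\pi'_\sigma$, $\mu=2\lambda$, and $\sigma\gamma$ in place of $\gamma$. The left side of (4) is then at most
$$K\sum_\sigma\Big(\sqrt{u\pi_\sigma}-\sqrt{u'\pi'_\sigma}\Big)^2-\frac{uN+u'N'}{2\lambda}.\tag{5}$$

Let $\vartheta\in[0,\pi/2]$ be the angle between the unit vectors $(\sqrt{\pi_\sigma})_\sigma$ and $(\sqrt{\pi'_\sigma})_\sigma$. The sum in (5) equals
$$(\sqrt u-\sqrt{u'})^2+2\sqrt{uu'}\,(1-\cos\vartheta).$$
The vector $(\sqrt{\pi_\sigma}\,\xi_\sigma^{\lambda/2})_\sigma$ is a multiple of the second unit vector, so its distance from the first is at least $\sin\vartheta$. Thus
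$$1-\cos\vartheta\le\sin^2\vartheta\le\sum_\sigma\pi_\sigma(\xi_\sigma^{\lambda/2}-1)^2\le N.$$
Symmetrically, $1-\cos\vartheta\le N'$. Since $2\sqrt{uu'}\le u+u'$, the sum in (5) is at most $(\sqrt u-\sqrt{u'})^2+uN+u'N'$. Finally, $K\le1/8\le1/(2\lambda)$, which gives (4). ∎

**Proposition 10** *Let $t,\beta>0$ and $0<\alpha,\lambda\le1/8$. Suppose that a set $\mathcal B$ of vertices satisfies*
$$\Pr[V_{(1+\alpha)t}\notin\mathcal B]\le\beta,\qquad\Pr[V_{(1-\alpha)t}\in\mathcal B]\le\beta.$$
*Then*
$$\Gamma(t)\ge\frac{1-2\lambda-2\alpha}{\alpha^2}\Big(\ln\frac1{4\beta}-\frac{\ln2}\lambda\Big).$$

**Proof.** Let $g_+=\beta+1-\mathbf 1_{\mathcal B}$ and $g_-=\beta+\mathbf 1_{\mathcal B}$. We evolve these functions with two clocks, one slightly fast and one slightly slow. For $0\le s\le t$, put
$$\gamma(s)=\frac{2\alpha s}t,\qquad\tau_\sigma(s)=\int_s^t(1+\sigma\gamma(y))\,dy,\qquad h_{\sigma,s}=T_{\tau_\sigma(s)}\,g_\sigma .$$
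Then $h_{\sigma,s}\ge\beta$ and $\tau_\sigma(0)=(1+\sigma\alpha)t$. Define $G_s$ and $\pi_{\sigma,s}$ from $h_{\pm,s}$ at every vertex as in Lemma 9, and let
$$\Psi(s)=\sum_vu_s(v)G_s(v).$$

At every vertex, one of $g_+$ and $g_-$ exceeds 1. Hence $\Psi(t)\ge0$. By hypothesis,
$$E[h_{\sigma,0}(V_0)]=E[g_\sigma(V_{(1+\sigma\alpha)t})]\le2\beta.$$
Since $G\le\ln(h_++h_-)+(\ln2)/\lambda$, Jensen's inequality gives $\Psi(0)\le\ln(4\beta)+(\ln2)/\lambda$.

We now bound the derivative. We have $\partial_su_s=\Delta u_s$ and $\partial_sh_{\sigma,s}=-(1+\sigma\gamma(s))\Delta h_{\sigma,s}$. By the symmetry of $\Delta$,
$$\frac{d\Psi}{ds}=\sum_vu_s(v)\left[\Delta G_s(v)-\sum_\sigma(1+\sigma\gamma(s))\,\pi_{\sigma,s}(v)\frac{\Delta h_{\sigma,s}(v)}{h_{\sigma,s}(v)}\right].$$
Each edge contributes exactly $1/n$ times the left side of (4). Since $\gamma(s)\le2\alpha\le1/4$, Lemma 9 and (3) give, for $s>0$,
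$$\frac{d\Psi}{ds}\le\frac{\gamma(s)^2}{1-2\lambda-2\alpha}\cdot\frac{J(s)}4=\frac{\alpha^2}{1-2\lambda-2\alpha}\,(s/t)^2J(s).$$
Integrating over $[0,t]$ proves the proposition. ∎

A walk on one cube covers distances up to about $n$. To reach $nM$, we stack cubes with geometrically increasing weights and give Bob the heavier ones, in the manner of [KNW10].

**Proof of Theorem 6.** We may assume $\epsilon\le1/16$ and $L\ge64$, since otherwise a large implied constant makes the claim trivial. Let $S$ be the cost of the protocol, and put
$$\Lambda=12L/\epsilon^4,\qquad\alpha=\epsilon+4\epsilon^2,\qquad\lambda=L^{-1/2}.$$

*The inputs.* Let $\mu=\lfloor\log M\rfloor$, $\nu=\lfloor\log n\rfloor$, and $q=\lceil(\mu-1)/\nu\rceil$. The weights
$$w_j=2^{\min(j\nu,\ \mu-1)},\qquad0\le j\le q,$$
are distinct powers of two. Put $K_0=n$, and $K_j=w_j/w_{j-1}$ for $j\ge1$. Then $K_j\le n$, $\prod_jK_j\ge nM/4$, and $q+1=O(\log(nM)/\log n)$.

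Alice receives $a=\sum_jw_jX^j$, where $X^0,\dots,X^q$ are independent and uniform on $\{0,1\}^n$. Its entries are less than $2^\mu\le M$. Let $Z_j$ consist of the coins, her message, and $X^{j+1},\dots,X^q$. By independence and the chain rule,
$$\sum_jI(X^j;Z_j)=I(X^0,\dots,X^q;\text{message}\mid\text{coins})\le S\ln2.\tag{6}$$

Fix $j$, and run the walk with $(X,Z)=(X^j,Z_j)$. At time $\tau$, give Bob the input
$$b=w_jY_\tau+\sum_{j'>j}w_{j'}X^{j'}.$$
His output, divided by $w_j$, is $g(V_\tau)$ for a function $g$ that does not depend on $\tau$.

*The distance.* Consider $t$ in the window
$$\mathcal W_j=[\Lambda n/K_j,\ n/\Lambda],$$
so that $t\ge\Lambda$, and let $\tau\le2t$. The Hamming distance $d_\tau$ between $X^j$ and $Y_\tau$ is binomial. Its mean $\frac n2(1-e^{-2\tau/n})$ lies between $\tau-\tau^2/n$ and $\tau$, and $\tau^2/n\le4t/\Lambda$. The lighter cubes contribute at most $2w_j/K_j$ to each entry of $a$, so $|F/w_j-d_\tau|\le2n/K_j\le2t/\Lambda$. Hence
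$$|F/w_j-\tau|\le|d_\tau-E[d_\tau]|+6t/\Lambda.\tag{7}$$
By Chernoff's bound, $|d_\tau-E[d_\tau]|\le\epsilon^2t$ except with probability $2e^{-\epsilon^4t/5}\le\delta$. So with probability at least $1-\delta$,
$$|F/w_j-\tau|\le2\epsilon^2t.\tag{8}$$

*The test.* Suppose that (8) holds and the protocol succeeds. If $\tau=(1+\alpha)t$, then
$$g(V_\tau)\ge(1-\epsilon)(1+\epsilon+2\epsilon^2)t>t.$$
If $\tau=(1-\alpha)t$, then
$$g(V_\tau)\le(1+\epsilon)(1-\epsilon-2\epsilon^2)t<t.$$
Proposition 10 therefore applies with $\mathcal B=\{g>t\}$ and $\beta=2\delta$. For every $t\in\mathcal W_j$, it gives $\Gamma(t)\ge\Gamma_0$, where
$$\Gamma_0=\frac{1-2\lambda-2\alpha}{\alpha^2}\big(L-\ln8-\sqrt L\ln2\big)=\epsilon^{-2}L\big(1-O(\epsilon+L^{-1/2})\big)$$
is positive.

*The sum over scales.* The window $\mathcal W_j$ has length $\ell_j=\max\{0,\ln(K_j/\Lambda^2)\}$ under the measure $dt/t$. Moreover,
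$$\sum_j\ell_j\ge\ln(nM/4)-2(q+1)\ln\Lambda=\ln(nM)\Big(1-O\Big(\frac{\log\Lambda}{\log n}\Big)\Big).\tag{9}$$
By (2), $I(X^j;Z_j)\ge2\Gamma_0\ell_j$. Summing over $j$ and using (6) gives $S\ln2\ge2\Gamma_0\sum_j\ell_j$. The theorem follows from (9). ∎

### 3.7 Mean Squared Error

A single row is also optimal for its own guarantee. No confidence parameter is involved here.

**Theorem 11** *Let $\epsilon\to0$ with $1/\epsilon=n^{o(1)}$. In each of the three models, the optimal number of bits for achieving $E[(A-F)^2]\le\epsilon^2F^2$ on every input is $(1+o(1))\,\epsilon^{-2}\log(nM)$. It is attained with time $O(\log M)$ per item.*

**Proof.** By Proposition 3, one row with $B=2\epsilon^{-2}+O(1)$ has the required error. It uses $B\kappa+O(\log(nM))$ bits.

For the lower bound, use the inputs and windows of the preceding proof, now with $\Lambda=\epsilon^{-4}$, and again let $\alpha=\epsilon+4\epsilon^2$. Fix $t\in\mathcal W_j$ and take $\tau=t$. By (7), the root mean square of $F/w_j-t$ is at most $\sqrt t+6t/\Lambda\le2\epsilon^2t$. The triangle inequality gives $E[(g(V_t)-t)^2]\le\alpha^2t^2$. Thus $m(t)=E[g(V_t)]$ satisfies $|m(t)-t|\le\alpha t$, and $\mathrm{Var}(g(V_t))\le\alpha^2t^2$.

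Let $h_s=T_{t-s}g$, and write $\dot m$ for the derivative of $m$. For every $0<s<t$,
$$\dot m(t)=\langle\Delta u_s,h_s\rangle=-\frac1n\sum_{\{v,v'\}}(u_s-u_s')(h_s-h_s').$$
Also define
$$N(s)=\frac d{ds}\langle u_s,h_s^2\rangle=\frac1n\sum_{\{v,v'\}}(u_s+u_s')(h_s-h_s')^2.$$
Then $\int_0^tN=E[g(V_t)^2]-E[h_0(V_0)^2]\le\mathrm{Var}(g(V_t))$.

By Cauchy–Schwarz and (3), $|\dot m(t)|\le\sqrt{N(s)J(s)/2}$. Average this over $s$ with density $2s/t^2$ and apply Cauchy–Schwarz again. The result is
$$\dot m(t)^2\le2\alpha^2\Gamma(t).$$
Integration by parts gives $\int_{\mathcal W_j}\dot m(t)\,dt/t\ge(1-\alpha)\ell_j-2\alpha$. Using (2) and $y^2\ge2y-1$, we conclude that
$$\alpha^2I(X^j;Z_j)\ge\int_{\mathcal W_j}\dot m(t)^2\,\frac{dt}t\ge(1-2\alpha)\ell_j-4\alpha.$$
Sum over $j$ and apply (6) and (9). ∎

## 4 Related Work

### 4.1 Relationship with Earlier $L^1$ Algorithms

The space bound in [FKSV99] is stated with a factor $\log n\log M$, but its proof gives $\log(nM)$. Indyk [I06] allowed arbitrarily many updates per coordinate, and Kane, Nelson, and Woodruff [KNW10] did so in space of optimal order.

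Nelson and Woodruff [NW09] made the time per item for the $L^1$ difference polylogarithmic, at the price of a factor $\log(1/\epsilon)$ in space. For constant $\delta$, Kane, Nelson, Porat, and Woodruff [KNPW11] obtained space of optimal order with time $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$. Kacham, Pagh, Thorup, and Woodruff [KPTW23] improved that time for polynomially small $\epsilon$.

Our $L^1$ algorithm, like that of [FKSV99], needs each function value to arrive in a single item. Theorem 6 applies to algorithms for general update streams as well. In the range of Theorem 7, it sharpens the lower bounds of [KNW10] and of Jayram and Woodruff [JW13] to the exact constant.

### 4.2 Symmetric Difference and the Second Frequency Moment

Taking $M=2$ in Theorem 7 shows that, in the same range of parameters, sketching the size of the symmetric difference of two subsets of an $n$-element universe takes $(2+o(1))\epsilon^{-2}\ln(1/\delta)\log n$ bits. The method also applies to the signed form of the second-moment problem of [AMS96].

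**Corollary 12** *Under the hypotheses of Theorem 7, the optimal number of bits for an $(\epsilon,\delta)$-approximation of $F_2=\sum_i(a_i-b_i)^2$ is $(2+o(1))\,\epsilon^{-2}\ln(1/\delta)\log(nM^2)$ in each of the three models.*

**Proof.** For the upper bound, run the algorithm with $x=a-b$, $C=1$, and $\kappa=\lceil\log(4M\sqrt n)\rceil$. The proofs of Proposition 3 and Theorems 4 and 5 apply with this counter width.

For the lower bound, modify the proof of Theorem 6 by taking
$$\nu=\lfloor\tfrac12\log n\rfloor,\qquad K_0=\sqrt n,\qquad\mathcal W_j=[\Lambda^2n/K_j^2,\ n/\Lambda].$$
Now $K_j\le\sqrt n$, so $t\ge\Lambda$ still holds in each window. The triangle inequality gives
$$\big|\sqrt{F_2}/w_j-\sqrt{d_\tau}\big|\le2\sqrt n/K_j\le2\sqrt t/\Lambda.$$
When $|d_\tau-E[d_\tau]|\le\epsilon^2t$, we have $d_\tau\le3t$, and hence $|F_2/w_j^2-d_\tau|\le8t/\Lambda$. Since $12/\Lambda\le\epsilon^2$, inequality (8) holds with $F_2/w_j^2$ in place of $F/w_j$. Divide Bob's output by $w_j^2$ and proceed as before. The windows now satisfy $\sum_j\ell_j\ge\ln(nM^2/16)-3(q+1)\ln\Lambda$, which gives the claim. ∎

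Recent lower bounds for the second moment, including for streams without deletions, appear in [BZ25, SWZ26]. They concern the order of growth. Our argument uses subtraction and does not apply to streams without deletions.

### 4.3 Earlier Work on Exact Constants

The closest lower bound is that of Hadar, Liu, Polyanskiy, and Shayevitz [HLPS19]. They found the exact constant for estimating a correlation to *additive* mean squared error, even with interaction. Their local upper and lower bounds differ by a factor approaching 4 as the correlation approaches 1, and they do not address the cost of accuracy at all scales at once.

Burr, Gao, and Knoll [BGK18] showed that $4\epsilon^{-2}\ln(1/\delta)$ is the threshold dimension for Johnson–Lindenstrauss maps. That result counts the real coordinates of a linear map with a prescribed estimator. Pettie and Wang [PW21] found the best space–variance constant for counting distinct elements within the class of linearizable sketches. Theorems 6 and 11 count bits and place no restriction on the encoder or the estimator.

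### 4.4 Entropy Production

Bounding the precision of an observable by entropy production is the theme of the thermodynamic uncertainty relations [BS15]. The variance inequality in the proof of Theorem 11 is a time-weighted relative of the relation of Liu, Gong, and Ueda [LGU20]. Interpolation along a semigroup, used in Proposition 10, is a standard device [BGL14].

We are not aware of an earlier version of the two-clock testing inequality, or of an earlier use of entropy production to obtain the exact constant in a streaming space bound. The exact constant for fixed $\epsilon$ or fixed $\delta$ is left open.
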